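# A Sharp Feedback Threshold for the Uniform Smoothness of Scalar Linear Streaming Codes, with Bounds for General Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stored packet stream is sent over an i.i.d. erasure channel with success probability $p$ and is consumed in order at rate $\tau<p$. Joshi, Kochman and Wornell obtained the smoothness exponent $D(\tau\|p)$ without feedback. We ask how far it can be improved when the exponent must hold uniformly along the stream.

For scalar linear codes, with the source choosing when to request feedback, the answer is all or nothing. Any such code that exceeds $D(\tau\|p)$ must almost surely use at least $\log_{p/\tau}n-O(1)$ rounds of feedback in the first $n$ slots. With $\log_{p/\tau}n+O(1)$ rounds, one code already attains the optimal exponent of immediate feedback.

For arbitrary codes without feedback and with unrestricted packet size, we find the asymptotics at both ends of the trade-off. As $\tau\to p$, the best exponent is $(1+o(1))D(\tau\|p)$. As $\tau\to0$, its distance from $\Lambda=-\log(1-p)$ is $\exp\big(-(1+o(1))\sqrt{2\Lambda/\tau}\big)$, whereas scalar linear codes stay at distance about $\tau\log(1/\tau)$.

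## I. Introduction

### A. Motivation

A receiver that consumes packets in order is held up by the first packet it lacks. Feedback tells the source which packet this is, but on a half-duplex link every report interrupts the transmission. We would therefore like to know how smooth the delivery can be without reports, and how many are needed to do better.

Joshi, Kochman and Wornell [1] posed this as a trade-off between throughput and an exponent of in-order delay. Without feedback, their code sends in slot $n$ a combination of the first $\lceil\tau n\rceil$ packets and has exponent $D(\tau\|p)$. They take all codes to be linear combinations of whole packets, which we call *scalar linear*. They conjecture that nothing is lost by always combining an entire prefix of the stream [1, Conjecture 1].

In their model the source may run ahead of the receiver. It could send late packets early, mix several rates, or arrange for interference between packets to cancel. A converse has to cover all of these options.

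### B. Previous Work

When packets reach the source in real time, the best delay exponents are known. Without feedback the sphere-packing bound applies, as shown by Pinsker [2] and extended by Sahai [3, Theorem 3.1]. With feedback, erasure channels attain the larger uncertainty-focusing bound [3, Theorems 3.2 and 3.3]. Playback delay in the real-time setting is studied in [4]. The converse of [2], [3] relies on earlier transmissions being independent of later packets, so it does not apply to a stored stream.

For stored streams, [5] and [6] analyze start-up and playback delay with martingales. The former assumes that useful packets arrive as a Poisson process, and the latter assumes perfect feedback. The block-wise results of [1] concern a fixed feedback period and time-invariant schemes. We know of no earlier bound on the number of feedback rounds needed to improve the delay exponent of a stored stream.

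We borrow several tools. Seen packets come from [7], and we use them in the form given in [1]. Lemma 2, and the inequality (9) derived from it, follow the converse for priority encoding transmission [8] as adapted to streams by Li [9, Theorem 7]. Geometrically growing chunks come from pyramid broadcasting [10], and periodic broadcasting was combined with erasure codes in [11].

### C. Our Contributions

The exponents of [1] describe one fixed packet, which a general code can favor at the expense of the others. We therefore require a single tail bound for all packets (Definition 3). For the no-feedback code of [1] this gives the same exponent $D(\tau\|p)$. For other codes, including ARQ, the two notions can differ. All our results concern the uniform notion and a single receiver.

1. **A sharp threshold.** A scalar linear code that exceeds $D(\tau\|p)$ by any amount needs $\log_{p/\tau}n-O(1)$ reports by slot $n$, almost surely (Theorem 1). With $\log_{p/\tau}n+O(1)$ reports at times chosen by the source, a scalar linear code attains the best exponent possible with any feedback (Theorem 2). In particular, for large enough packets the code of [1] is optimal among all scalar linear codes without feedback.

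2. **A converse for all codes.** Without feedback, no code improves on $D(\tau\|p)$ by more than a factor $1+O(\epsilon\log(1/\epsilon))$ as $\epsilon=p-\tau\to0$ (Theorem 3).

3. **A better code at low throughput.** For small $\tau$, a code that splits long packets into pieces exceeds $D(\tau\|p)$ with no feedback. Its distance from $\Lambda$ is optimal to first order on the logarithmic scale (Theorem 4). So scalar linearity is a real restriction.

The main new tool is Lemma 1. It reveals the erasures in an order dictated by the algebra of the code, instead of in order of time.

### D. Organization

Section II gives the model. Section III treats scalar linear codes with feedback, and Section IV treats arbitrary codes without it. Section V concludes. The Appendix contains the longer proofs.

## II. Preliminaries

### A. Source and Channel Model

The source holds independent packets $s_1,s_2,\dots$, each uniform on $\mathbb F=\mathbb F_{2^M}$. In slot $t$ it sends $y_t\in\mathbb F$. This is a function of finitely many packets, the feedback received so far, and a random seed shared with the receiver.

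Slot $t$ is received if $Z_t=1$ and erased otherwise. The $Z_t$ are i.i.d. with mean $p$, independent of the packets and the seed. Throughout, $0<\tau<p<1$ and
$$q=1-p,\qquad \Lambda=-\log q,\qquad \beta=p/\tau .$$
Logarithms are natural unless a base is shown.

As in [1], every code that we construct uses only $s_1,\dots,s_t$ in slot $t$. Our converses do not need this restriction.

### B. Packet Delivery

Let $I_n$ be the largest $k$ such that $s_1,\dots,s_k$ are determined by what the receiver has after slot $n$. The in-order decoding time of $s_k$ is $D_k=\min\{n:I_n\ge k\}$.

### C. Feedback Model

Feedback is block-wise, and the source chooses the block lengths. Let $t_0=0$. At time $t_i$ the source knows $Z_1,\dots,Z_{t_i}$. From these and the seed it chooses the next report time $t_{i+1}>t_i$, which may be infinite. Let $F_n$ be the number of $i\ge1$ with $t_i\le n$. The schedule $t_i=id$ gives the model of [1], and $t_1=\infty$ means no feedback.

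### D. Notions of Packet Decoding

**Definition 1 (Scalar linear codes).** A code is scalar linear if $y_t=\sum_k v_{t,k}s_k$, where the finitely supported vector $v_t$ over $\mathbb F$ depends only on the seed and the reports received before slot $t$.

Let $e_1,e_2,\dots$ be the unit vectors, and let $W$ be a finite-dimensional space of finitely supported vectors.

**Definition 2 (Seen indices and levels).** The space $W$ *sees* $k$ if it contains a vector whose last nonzero entry is at position $k$. The *level* of a vector $v$ relative to $W$ is the least $\ell\ge0$ such that $v\in W+\mathrm{span}(e_1,\dots,e_\ell)$.

**Claim 1.**

1. $W$ contains $e_1,\dots,e_k$ if and only if it sees $1,\dots,k$.
2. Enlarging $W$ never raises a level.
3. Adding a vector of level $\ell\ge1$ to $W$ creates exactly one new seen index, namely $\ell$. Adding a vector of level $0$ changes nothing.

*Proof.* Part 1 is back-substitution, and part 2 is immediate. For part 3, write $v=w+u$, where $w\in W$ and the last nonzero entry of $u$ is at $\ell$. If $W$ saw $\ell$, we could cancel this entry and lower the level. So $\ell$ is newly seen. No other index is, because the number of seen indices equals the dimension. ∎

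For a scalar linear code, $I_n+1$ is thus the first index not seen by the span of the received vectors.

### E. Throughput and Delay Metrics

At throughput $\tau$, packet $s_k$ is due at time $k/\tau$.

**Definition 3 (Uniform smoothness exponent).** A code *achieves* $(\tau,\gamma)$, with $\gamma>0$, if there is a constant $C$ such that
$$\Pr(D_k>n)\le C e^{-\gamma(n-k/\tau)}\qquad\text{for all }k\ge1,\ n\ge0. \tag{1}$$

Such a code has $\liminf I_n/n\ge\tau$ almost surely, and the tail of every $D_k$ decays with exponent at least $\gamma$. Since $\Pr(I_n=k-1)\le\Pr(D_k>n)$, summing a geometric series gives
$$\sup_n \mathbb E\big[e^{\theta(\tau n-I_n)}\big]<\infty\qquad\text{for }0<\theta<\gamma/\tau. \tag{2}$$

We write $D(a\|p)$ for the binary divergence, and set
$$E_0(\theta)=-\log(q+pe^{-\theta}),\qquad \kappa_a=\log\frac{p(1-a)}{aq}.$$
For $0<a\le p$ we have $D(a\|p)=E_0(\kappa_a)-a\kappa_a$ and $\frac{d}{da}D(a\|p)=-\kappa_a$.

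## III. Scalar Linear Codes

We begin with the two extreme cases. Both arguments are standard (see [3]), and we include them for completeness.

### A. Immediate Feedback

Let $\theta^*$ be the positive root of $E_0(\theta)=\tau\theta$, and put
$$\gamma_{\rm fb}(\tau)=\tau\theta^*=E_0(\theta^*).$$
This is the focusing bound of [3]. It satisfies $D(\tau\|p)<\gamma_{\rm fb}(\tau)<\Lambda$.

**Claim 2.** No code, linear or not and with any feedback, achieves $(\tau,\gamma)$ with $\gamma>\gamma_{\rm fb}(\tau)$.

*Proof.* Let $S=Z_1+\dots+Z_n$. Given the seed and the erasures, the receiver's observation has at most $2^{MS}$ values. So $I_n\le S$ with conditional probability at least $1/2$, and
$$\mathbb E\big[e^{\theta(\tau n-I_n)}\big]\ge\tfrac12e^{n(\tau\theta-E_0(\theta))}.$$
This is unbounded for $\theta>\theta^*$. Now apply (2). ∎

### B. No Feedback

**Claim 3.** Suppose $M\log2\ge\kappa_\tau$. The code of [1], which sends in slot $n$ a uniformly random combination of $s_1,\dots,s_{\lceil\tau n\rceil}$, achieves $(\tau,D(\tau\|p))$.

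*Proof.* Let $x\le\tau n$. If $I_n=x-1$, some vector $z$ supported on $[x,\lceil\tau n\rceil]$, with $z_x=1$, is orthogonal to every received vector. Let $S$ count the receptions in $(x/\tau,n]$. By the union bound, the probability of this event given the erasures is at most
$$\min\{1,2^{M(\lceil\tau n\rceil-x-S)}\}\le e^{\kappa_\tau(\lceil\tau n\rceil-x-S)}.$$
Averaging gives $\Pr(I_n=x-1)\le e^{\kappa_\tau}e^{-D(\tau\|p)(n-x/\tau)}$. Summing over $x\le k$ proves (1) for $k\le\tau n$. For larger $k$, (1) is trivial. ∎

The two extremes are far apart. As $\epsilon=p-\tau\to0$, we have $D(\tau\|p)\sim\epsilon^2/(2pq)$, while $\gamma_{\rm fb}(\tau)\sim2\epsilon/q$.

### C. General Block-wise Feedback

In the next two theorems, $O(1)$ denotes a finite random constant that does not depend on $n$.

**Theorem 1 (Cost of any improvement).** If a scalar linear code achieves $(\tau,\gamma)$ with $\gamma>D(\tau\|p)$, then almost surely
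$$F_n\ge\log_{p/\tau}n-O(1).$$

The proof rests on the following lemma, which assumes nothing about the structure of the coefficient vectors.

**Lemma 1 (Filling gaps without feedback).** Let $0<a<p$ and $\theta=D(a\|p)/a$. Suppose that $W$ fails to see exactly $X$ of the indices $1,\dots,B$. Take $m$ fixed vectors of level at most $B$, and add each to $W$ independently with probability $p$. Let $I$ be the largest $k$ such that the resulting space sees $1,\dots,k$. If $X>am+\sqrt m$, then
$$\mathbb E\big[e^{\theta(B-I)}\big]\ge\tfrac34(1-e^{-\theta})\exp\big(\theta(X-am)-(2\theta+\kappa_a)\sqrt m\big).$$

Both results are proved in the Appendix. To see where $p/\tau$ comes from, suppose that a block begins with the receiver $A$ packets ahead of schedule. By Lemma 1, exceeding $D(\tau\|p)$ requires more than $1/\tau$ slots for each missing packet that falls due in the block. At most about $A/\tau$ slots remain for later packets, and they yield a new lead of at most about $pA/\tau$. The same accounting limits the block length to $O(A)$.

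The next code meets this bound. It asks for a report when the confirmed lead is about to run out.

**Definition 4 (Report-on-expiry code).** Fix a large integer $T_0$. The source keeps a count $N$ of confirmed packets, initially $0$. At time $t=0$ and at each report time $t$, it computes $T=\lfloor N/\tau-t\rfloor$.

- If $T<T_0$, it sends $s_{N+1}$ in a block of one slot. It increases $N$ by one if the slot is received.
- If $T\ge T_0$, it uses a *long block* of $T$ slots. With $K=\lceil pT-T^{2/3}\rceil$, it sends $s_{N+1},\dots,s_{N+K}$, followed by $T-K$ uniformly random combinations of these packets. The block *succeeds* if its received slots determine all $K$ packets. In that case $N$ increases by $K$. Otherwise $N$ is unchanged.

**Theorem 2 (Cost of the full improvement).** For every $M\ge1$ and all large enough $T_0$, the report-on-expiry code achieves $(\tau,\gamma_{\rm fb}(\tau))$ with $C=1$, and almost surely
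$$F_n\le\log_{p/\tau}n+O(1).$$

The proof is in the Appendix. Claims 2 and 3 and the two theorems determine the trade-off for every logarithmic feedback budget.

**Corollary 1.** Let $M\log2\ge\kappa_\tau$ and $c\ge0$. Among scalar linear codes with $\limsup F_n/\log n\le c$ almost surely, the largest uniform smoothness exponent at throughput $\tau$ is
$$\begin{cases}D(\tau\|p), & c<1/\log(p/\tau),\\[2pt] \gamma_{\rm fb}(\tau), & c\ge 1/\log(p/\tau).\end{cases}$$

The case $c=0$ gives, for the uniform exponent, the optimality that [1, Conjecture 1] was meant to support. We do not claim the conjecture for each individual choice of prefix lengths.

**Example 1.** Take $p=0.6$ and $\tau=0.5$. The threshold is $\log2/\log1.2\approx3.8$ reports for each doubling of the elapsed time. Below it the best scalar linear exponent is $\frac12\log\frac{25}{24}\approx0.020$. At or above it the best exponent is $\log\frac32\approx0.405$.

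## IV. General Codes without Feedback

Let $\Gamma(\tau)$ be the supremum of those $\gamma$ for which some code without feedback, with some packet size $M$, achieves $(\tau,\gamma)$. Claim 3 gives $\Gamma(\tau)\ge D(\tau\|p)$. In all asymptotic statements, $p$ is fixed.

### A. Structure of the Converses

Fix a code without feedback that achieves $(\tau,\gamma)$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$, and put
$$Y_a^n=(y_t:\ t\le n,\ \xi_t\le a),\qquad s^x=(s_1,\dots,s_x).$$
Thus $Y_a^n$ is the output of a channel with success probability $a$. Entropies are measured in units of $M$ bits and are conditioned on the seed and all the $\xi_t$. Non-integer superscripts are rounded down.

**Lemma 2 (Thinning).** For all $x$ and $n$, the ratio $H(Y_a^n\mid s^x)/a$ is at most $n$ and is nonincreasing in $a$.

*Proof.* By the chain rule the ratio equals $\sum_{t\le n}H(y_t\mid Y_a^{t-1},s^x)$. Each term is at most $1$ and is nonincreasing in $a$. ∎

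Define
$$f(a)=\tau\Big(1-\frac{D(a\|p)}{\gamma}\Big).$$

**Lemma 3 (Decoding over a worse channel).** Let $0<a\le p$ with $f(a)\ge0$. Uniformly in $0\le t\le n$,
$$H\big(s^{\tau t+f(a)(n-t)}\,\big|\,Y_p^t,Y_a^n\big)=o(n).$$

*Proof.* Rounding $t$ changes the number of packets by at most one, so let $t$ be an integer. Let $P$ be the true law of the first $n$ slots. Let $Q$ be the law under which slots $t+1,\dots,n$ succeed with probability $a$ instead. The pair $(Y_p^t,Y_a^n)$ is the receiver's observation under $Q$.

Put $k=\lfloor\tau t+f(a)(n-t)-n^{3/4}\rfloor$. We may assume $k\ge1$. By (1),
$$P(D_k>n)\le C\exp\big(-(n-t)D(a\|p)-\gamma n^{3/4}/\tau\big).$$
Under $Q$, $\log(dQ/dP)$ has mean $(n-t)D(a\|p)$ and variance $O(n)$. Chebyshev's inequality gives
$$Q(D_k>n)\le e^{(n-t)D(a\|p)+n^{2/3}}P(D_k>n)+O(n^{-1/3})=o(1).$$
By Fano's inequality, the first $k$ packets have conditional entropy $o(n)$. The remaining packets contribute at most $n^{3/4}+1$. ∎

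### B. High Throughput

**Theorem 3 (Converse for all codes without feedback).** For every $0<a<\tau$,
$$\Gamma(\tau)\le\frac{D(a\|p)}{(1-a/\tau)^{1/m}},\qquad m=\Big\lfloor\frac{p}{p-a}\Big\rfloor. \tag{3}$$
Consequently, as $\epsilon=p-\tau\to0$,
$$\Gamma(\tau)=\big(1+O(\epsilon\log(1/\epsilon))\big)\,D(\tau\|p). \tag{4}$$

With $m$ replaced by $1$, the minimum of (3) over $a$ is the focusing bound. With $m$ replaced by $\infty$, the infimum is the sphere-packing bound. The proof weighs the help that early transmission gives against the channel capacity that it uses up.

*Proof.* Assume $\gamma>D(a\|p)$, since otherwise $\gamma$ already satisfies the bound. Let $\rho=D(a\|p)/\gamma$. Measure the information sent ahead of schedule by
$$J(t)=H(Y_p^t\mid s^{\tau t}),\qquad \eta=\limsup_{t\to\infty}J(t)/t\le p.$$
Then $\max_{t\le n}J(t)\le\eta n+o(n)$. Let $n\to\infty$ along a sequence on which $J(n)=\eta n+o(n)$.

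Put $n_i=(1-\rho^i)n$, so that $\tau n_i+f(a)(n-n_i)=\tau n_{i+1}$. By Lemma 3 and then Lemma 2,
$$H(s^{\tau n_{i+1}}\mid s^{\tau n_i},Y_a^n)\le H(Y_p^{n_i}\mid s^{\tau n_i},Y_a^{n_i})+o(n)\le\Big(1-\frac ap\Big)J(n_i)+o(n).$$
Sum over $0\le i<m$, using $J(n_0)=0$. Bounding the entropy of the remaining packets by their number gives
$$H(s^{\tau n}\mid Y_a^n)\le(m-1)\Big(1-\frac ap\Big)\eta n+\tau\rho^mn+o(n). \tag{5}$$
On the other hand, Lemma 2 gives
$$H(s^{\tau n}\mid Y_a^n)=\lfloor\tau n\rfloor-H(Y_a^n)+H(Y_a^n\mid s^{\tau n})\ge(\tau-a)n+\frac ap\eta n-o(n). \tag{6}$$
Since $(m-1)(p-a)\le a$, the term in $\eta$ in (6) is at least the one in (5). Hence $\tau-a\le\tau\rho^m$, which proves (3).

For (4), take $a=\tau-\epsilon^2$. Then $1/m=O(\epsilon)$, so $(1-a/\tau)^{-1/m}=1+O(\epsilon\log(1/\epsilon))$. Also $D(a\|p)-D(\tau\|p)\le\kappa_a\epsilon^2=O(\epsilon^3)$, while $D(\tau\|p)\ge2\epsilon^2$. Claim 3 supplies the lower bound. ∎

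### C. Low Throughput

**Theorem 4 (Optimal codes at low throughput, without feedback).** For every $0<\tau<p$,
$$\Gamma(\tau)\le\Lambda\Big(1-e^{-\sqrt{2\Lambda/\tau}}\Big). \tag{7}$$
As $\tau\to0$,
$$\Lambda-\Gamma(\tau)=\exp\Big(-(1+o(1))\sqrt{2\Lambda/\tau}\Big). \tag{8}$$
Codes that are linear over $\mathbb F_2$, with $M$ large enough depending on $\tau$, attain (8).

By comparison, $\Lambda-D(\tau\|p)\sim\tau\log(1/\tau)$. Hence $\Gamma(\tau)>D(\tau\|p)$ for all small $\tau$, and Theorem 1 fails there if scalar linearity is dropped.

*Proof of (7).* By Claim 2, $\gamma<\Lambda$, so $\gamma=D(r\|p)$ for some $r\in(0,p)$. Take $r=a_0<a_1<\dots<a_l=p$ and let
$$g_i=H\big(Y_{a_i}^n\mid s^{f(a_i)n}\big)/a_i .$$
By Lemma 2, and by Lemma 3 with $t=0$,
$$g_{i-1}\ge\frac{H(Y^n_{a_i}\mid s^{f(a_{i-1})n})}{a_i}=g_i+\frac{f(a_i)-f(a_{i-1})}{a_i}\,n+o(n).$$
We have $g_0\le n$ and $g_l\ge0$. Sum over $i$, let $n\to\infty$, and refine the partition to get
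$$\int_r^p\frac{f'(a)}{a}\,da\le1. \tag{9}$$
Now $f'(a)=(\tau/\gamma)\kappa_a\ge(\tau/\Lambda)\log(p/a)$, so $\log^2(p/r)\le2\Lambda/\tau$. Convexity of the divergence gives $\gamma=D(r\|p)\le\Lambda(1-r/p)$, and (7) follows. ∎

The code that attains (8) is given in the Appendix. It divides the stream into geometrically growing chunks and shares every slot among many of them. Each chunk remains in transmission long after it is due, with a share that increases slowly with its age.

## V. Concluding Remarks

### A. Major Implications

For scalar linear codes and the uniform exponent, a logarithmic feedback budget gives either no gain or the full gain. The critical amount is one report each time the elapsed time grows by the factor $p/\tau$.

Without feedback and with large enough packets, the code of [1] is optimal among scalar linear codes, and it is asymptotically optimal among all codes near capacity. At low throughput it can be beaten by coding inside the packets.

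### B. Future Perspectives

Theorem 1 also covers report times fixed in advance, but Theorem 2 uses adaptive times. The exact trade-off for fixed schedules remains open. So does the value of $\Gamma(\tau)$ at intermediate throughputs. In particular, we do not know whether $\Gamma(\tau)=D(\tau\|p)$ holds exactly above some critical throughput.

## Appendix

### Proof of Lemma 1

Reveal the $m$ outcomes one at a time. At each step, choose an unrevealed vector of highest level relative to the current space, breaking ties by a fixed rule. Add it to the space if it is received. Each choice depends only on earlier outcomes, so the outcomes in this order are i.i.d. Let $S_j$ count the receptions in the first $j$ steps.

Let $k_1>\dots>k_X$ be the indices up to $B$ that are initially unseen. Let $\sigma_u$ be the first $j\in\{0,\dots,m\}$ such that, after $j$ steps, every unrevealed vector has level below $k_u$. This is a stopping time. By Claim 1:

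- in steps $1,\dots,\sigma_u$, only indices at least $k_u$ can become seen;
- in later steps, only indices below $k_u$ can become seen.

Let $H_u$ be the event that $k_u$ is still unseen at the end. It is determined by the first $\sigma_u$ steps. On $H_u$ we have $I\le k_u-1\le B-u$. Therefore, writing $P$ for the true law,
$$\sum_{u=1}^Xe^{\theta u}P(H_u)\le\frac{\mathbb E[e^{\theta(B-I)}]}{1-e^{-\theta}}. \tag{10}$$

Let $Q$ be the law under which each vector is received with probability $a$. By Kolmogorov's inequality, the event
$$G=\{|S_j-aj|\le\sqrt m\text{ for all }j\le m\}$$
has $Q(G)\ge3/4$. On $G$ we have $S_m<X$, so some $H_u$ occurs. Take the largest such $u$. The indices $k_{u+1},\dots,k_X$ all become seen, and they can do so only after step $\sigma_u$. Hence
$$X-u\le S_m-S_{\sigma_u}\le a(m-\sigma_u)+2\sqrt m .$$
It follows that $G$ is covered by the events
$$G_u=H_u\cap\{a\sigma_u\le u-(X-am)+2\sqrt m\}\cap\{S_{\sigma_u}\ge a\sigma_u-\sqrt m\},$$
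and so $\sum_uQ(G_u)\ge3/4$.

Each $G_u$ is determined by the first $\sigma_u$ steps. The likelihood ratio of $P$ to $Q$ for those steps is
$$\exp\big(-\sigma_uD(a\|p)+\kappa_a(S_{\sigma_u}-a\sigma_u)\big).$$
Since $D(a\|p)=\theta a$ and $\kappa_a>0$, we obtain
$$P(H_u)\ge P(G_u)\ge Q(G_u)\exp\big(-\theta u+\theta(X-am)-(2\theta+\kappa_a)\sqrt m\big).$$
Multiply by $e^{\theta u}$, sum over $u$, and apply (10). ∎

### Proof of Theorem 1

Since $\gamma>D(\tau\|p)$, we can choose $0<a<b<\tau$ such that $\theta=D(a\|p)/a<\gamma/\tau$. Let $B_n=\lfloor\tau n\rfloor$. Define the *lead* $A_n$ as the number of indices above $B_n$ seen by the receiver at time $n$. Clearly $A_n\le n$.

**Step 1: two estimates.** Fix $n$, and let $t=t(n)$ be the largest $t_i$ below $n$. For each $t$, the event $\{t(n)=t\}$ is determined by the seed and $Z_1,\dots,Z_t$. Given these, the vectors $v_{t+1},\dots,v_n$ are fixed and their outcomes are i.i.d.

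Start from the receiver's space at time $t$. Reveal these outcomes in the order used for Lemma 1, and stop once all unrevealed vectors have level at most $B_n$. Define:

- $j_n$, the number of revealed slots;
- $R_n$, the number of receptions among them;
- $m_n=n-t-j_n$, the number of unrevealed slots;
- $X_n$, the number of indices up to $B_n$ that are unseen at time $t$.

The revealed slots create seen indices only above $B_n$, so they leave $X_n$ unchanged.

Apply Lemma 1 conditionally to the remaining $m_n$ slots. For every constant $K$, the quantity $(b-a)m-K\sqrt m$ is bounded below over $m\ge0$. So there are constants $y_0,c_0>0$ with the following property: whenever $X_n-bm_n\ge y_0$, the hypothesis of the lemma holds, and the conditional mean of $e^{\theta(B_n-I_n)}$ is at least $c_0e^{\theta(X_n-bm_n)}$. By (2),
$$\Pr(X_n-bm_n\ge y)\le C'e^{-\theta y}\qquad(y\ge y_0),$$
where $C'$ does not depend on $n$.

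Hoeffding's inequality and a union bound over the possible values of $j_n$ give
$$\Pr\big(R_n>pj_n+\sqrt{2j_n\log n}\big)\le n^{-3}.$$
By the Borel–Cantelli lemma, almost surely, for all large $n$,
$$X_n\le bm_n+\frac2\theta\log n,\qquad R_n\le pj_n+\sqrt{2j_n\log n}. \tag{11}$$
Fix a realization for which this holds.

**Step 2: growth of the lead.** Write $A_t=A'+A''$. Here $A'$ counts the indices seen at time $t$ that lie in $(B_t,B_n]$, and $A''$ counts those above $B_n$. By Claim 1,
$$X_n\ge\tau(n-t)-1-A',\qquad A_n=A''+R_n .$$
Since $n-t=j_n+m_n$, the first estimate in (11) gives
$$\tau j_n+(\tau-b)m_n\le A'+O(\log n).$$
This bounds the elapsed length of the block:
$$n-t\le\frac{A_t}{\tau-b}+O(\log n). \tag{12}$$
It also gives $j_n\le A'/\tau+O(\log n)$. Combining this with the second estimate in (11), and using $\beta>1$, we get
$$A_n\le\beta A_t+O\big(\sqrt{A_t\log n}+\log n\big). \tag{13}$$

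**Step 3: counting reports.** From (12) and $A_t\le t$ we get $n=O(t(n))$. So there are infinitely many reports. Taking $n=t_{i+1}$ shows that $t_{i+1}=O(t_i)$, and hence $\log t_i=O(i)$.

Let $\alpha_i=1+A_{t_i}/\beta^i$. For large $i$, (13) gives
$$\alpha_{i+1}\le\alpha_i+O\big(\sqrt{i\alpha_i}\,\beta^{-i/2}+i\beta^{-i}\big)\le\alpha_i\big(1+O(i\beta^{-i/2})\big).$$
The series $\sum i\beta^{-i/2}$ converges, so $\alpha_i$ is bounded. By (12), $t_{i+1}-t_i=O(\beta^i)$, and thus $t_i=O(\beta^i)$. Finally, $n<t_{F_n+1}=O(\beta^{F_n})$. ∎

### Proof of Theorem 2

**Smoothness.** Let $N_n$ be the source's count after slot $n$, and let $b_n=\tau n-N_n$. We have $N_n\le I_n$. By the choice of $T$, $b_n\le0$ after every slot of a long block.

Suppose $b_n>0$, and let $n'<n$ be the last time with $b_{n'}\le0$. None of the slots $n'+1,\dots,n$ belongs to a long block. Hence
$$b_n\le\sum_{t=n'+1}^n(\tau-Z_t)\le\max_{1\le j\le n}\ \sum_{t=n-j+1}^n(\tau-Z_t).$$
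By the definition of $\theta^*$, the exponential of $\theta^*$ times the last sum is a martingale in $j$ with mean one. The maximal inequality, used similarly in [5], gives $\Pr(b_n\ge y)\le e^{-\theta^*y}$ for $y>0$. Since $D_k>n$ implies $b_n>\tau n-k$, (1) holds with $\gamma=\tau\theta^*$ and $C=1$.

**Number of reports.** Consider a long block with $T\ge T_0$ large. By Hoeffding's inequality, fewer than $K+T^{2/3}/2$ slots are received with probability at most $e^{-T^{1/3}/4}$. Otherwise the received combinations outnumber the missing packets by at least $T^{2/3}/2$. A union bound over kernel vectors shows that they then fail to determine those packets with probability at most $2^{-T^{2/3}/2}$. So the block fails with probability at most $2e^{-T^{1/3}/4}$.

After a success we have $N/\tau-t\ge K/\tau$. The next block length therefore satisfies
$$T'\ge\beta T\Big(1-\frac2pT^{-1/3}\Big)\ge\sqrt\beta\,T, \tag{14}$$
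where the last step holds for large $T_0$. After $i$ consecutive successes, the block length is at least $\beta^{i/2}T_0$. For large $T_0$, the failure probabilities along such a run sum to at most $1/2$. Thus every run of long blocks continues forever without a failure with conditional probability at least $1/2$.

During one-slot blocks, $N/\tau-t$ is a random walk with drift $\beta-1>0$, so it reaches $T_0$ almost surely. Hence, almost surely, an unending run starts at some finite time.

Along this run the sum of $T^{-1/3}$ converges, so the product of the factors $1-\frac2pT^{-1/3}$ in (14) is positive. The $i$th block of the run then has length at least a positive constant times $\beta^i$. This gives $F_n\le\log_\beta n+O(1)$. ∎

### Proof of Achievability in Theorem 4

Fix $\delta\in(0,1/3)$. We take $\tau$ small depending on $p$ and $\delta$, and then $M$ large. Set
$$\log L=(1-3\delta)\sqrt{2\Lambda/\tau},\qquad \theta=(1-2\delta)\Lambda,\qquad G=\frac{p\,(1+\log(L/\delta))}{q\,\delta\Lambda}.$$
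Since $\Lambda\le p/q$, we have $G\delta\ge1$. A *parity* of a set of packets is a uniformly random $\mathbb F_2$-linear function of their bits. All parities are drawn independently.

**The code.** Let $x_1=1$, $h_j=\lceil\delta x_j\rceil$ and $x_{j+1}=x_j+h_j$. Chunk $j$ consists of the $h_j$ packets starting at index $x_j$. All its indices are below $(1+\delta)x_j$.

Put $d_j=x_j/\tau$. Chunk $j$ is *active* in the slots $\delta d_j<t\le Ld_j$. Slot $t$ carries:

- $\Big\lceil\dfrac{Mh_j}{\theta d_j}\log\dfrac{Gt}{d_j}\Big\rceil$ parities of each active chunk $j$;
- $\lceil\delta M\rceil$ *prefix parities* of the packets with index at most $2\tau t/L$.

For small $\tau$, all these packets have index at most $t$.

**The parities fit in a slot.** Let $\ell=\log(2GL)$. Before rounding, the fraction of slot $t$ used by the chunks is
$$\frac\tau\theta\sum_{j\text{ active}}\frac{h_j}{x_j}\log\frac{G\tau t}{x_j}\le\frac{(1+\delta)\tau}{\theta}\sum_{x\ge\tau t/L}\frac1x\log^+\frac{2G\tau t}{x}\le\frac{(1+\delta)\tau}{\theta}\Big(\ell+\frac{\ell^2}2\Big).$$
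In the last step, the first term of the sum is at most $\ell$, and the others are bounded by an integral.

As $\tau\to0$ we have $\ell\sim\log L$, so the right side tends to
$$\frac{(1+\delta)(1-3\delta)^2}{1-2\delta}\le1-3\delta.$$
It is therefore at most $1-2\delta$ for small $\tau$. At most $1+\log(L/\delta)/\log(1+\delta)$ chunks are active in any slot, so rounding adds a number of bits bounded independently of $t$ and $M$. For large $M$, everything fits in $M$ bits.

**Failure events.** Let $x\le\tau n$ lie in chunk $j$. Write $d=d_j$ and $n'=\min(n,Ld)$. If $I_n=x-1$, there is a sequence of packets $z$ on which all received parities vanish, with $z_1=\dots=z_{x-1}=0$ and $z_x\ne0$. This implies the following events.

- $\mathcal E_1$: the parities of chunk $j$ received by time $n'$ vanish on some nonzero value of that chunk.
- $\mathcal E_2$, if $n>Ld$: the prefix parities received in $(Ld,n]$ vanish on some $z$ supported on $[x,2\tau n/L]$ with $z_x\ne0$.

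The two events involve disjoint sets of slots, so they are independent.

**The first event.** Take $M$ large enough that $M\delta\tau\log2\ge\theta$. Then $Mh_j\log2\ge\theta d$. Below, $t$ ranges over $(\delta d,n']$. The union bound gives
$$\Pr(\mathcal E_1\mid Z)\le\min\Big\{1,\ 2^{\frac{Mh_j}{\theta d}\left(\theta d-\sum_tZ_t\log(Gt/d)\right)}\Big\}\le e^{\theta d}\prod_t\Big(\frac d{Gt}\Big)^{Z_t}.$$
There are at least $n'-\delta d-1$ such slots, and $\sum_t1/t\le1+\log(L/\delta)$. Averaging over the erasures,
$$\Pr(\mathcal E_1)\le e^{\theta d}\prod_tq\Big(1+\frac{pd}{qGt}\Big)\le\exp\big(\theta d-\Lambda(n'-\delta d-1)+\delta\Lambda d\big)=e^{\Lambda}e^{-\Lambda(n'-d)}. \tag{15}$$

**The second event.** For $t>Ld$ we have $2\tau t/L>2x_j>x$, so every prefix parity in these slots covers $s_x$. Let $S$ count the receptions in $(Ld,n]$, and take $M$ large enough that $2^{\delta M}\ge L$. Then
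$$\Pr(\mathcal E_2\mid Z)\le\min\{1,2^{M(2\tau n/L-\delta S)}\}\le L^{2\tau n/(\delta L)-S}.$$
Averaging gives
$$\Pr(\mathcal E_2)\le e^{-\Lambda(n-Ld)+\Delta n},\qquad \Delta=\frac1L\Big(\frac{2\tau\log L}{\delta}+\frac pq\Big). \tag{16}$$

**Conclusion.** Since $\tau\log L\to0$, we have $\Delta=O(1/L)$. For small $\tau$, $L\ge2$ and $2\Delta<\Lambda$. If $n>Ld$, then $n\le2(n-d)$. Use (15) when $n\le Ld$, and the product of (15) and (16) otherwise. In both cases,
$$\Pr(I_n=x-1)\le e^\Lambda e^{-(\Lambda-2\Delta)(n-d)}\le e^\Lambda e^{-(\Lambda-2\Delta)(n-x/\tau)}.$$
Summing over $x\le k$ proves (1) with $\gamma=\Lambda-2\Delta$. Therefore
$$\Lambda-\Gamma(\tau)=O\Big(e^{-(1-3\delta)\sqrt{2\Lambda/\tau}}\Big).$$
As $\delta$ is arbitrary, this and (7) give (8). ∎
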